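\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}

\title{The optimal CARA contract under independent shutdown risk:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a linear wage remain optimal when an outside event may stop production at any moment? Martin and Villeneuve proved that it does in the Holmstr\"om--Milgrom model (Brownian output, CARA utilities, quadratic cost), when the shutdown time is independent of noise and effort and the bound on effort is large enough. Their proof goes through a quadratic backward SDE with a jump and a Hamilton--Jacobi--Bellman equation. We give a short proof that uses neither. The agent cannot gain by slightly scaling down his effort, and this fact, combined with H\"older's inequality, gives the sharp bound on the principal's utility. The argument also yields uniqueness, requires no integrability of the competing wages, and allows the independent shutdown time to have any law.
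\end{abstract}

\section{Introduction}

An epidemic, a fire or an administrative order can close a business through no fault of the person who runs it. A contract signed under such a threat has two jobs. It must reward effort while production lasts, and it must divide the consequences of an interruption that neither party controls. One might expect the two jobs to interfere. Martin and Villeneuve \cite[Theorem 4.1]{MV} found that, with exponential utilities, quadratic cost and an independent shutdown time of constant intensity, the outcome is simple. The agent receives the same share of output as in Holmstr\"om and Milgrom \cite{HM}, together with a transfer that is affine in the time during which the project has run. Our purpose is to give this theorem an elementary proof.

Continuous-time contracts are usually found by the method of Sannikov \cite{San} and Cvitani\'c, Possama\"i and Touzi \cite{CPT18}, which makes the agent's continuation value a state variable. The proof in \cite{MV} is of this kind. It represents each wage through a quadratic backward SDE with a default jump and an unbounded terminal value, whose well-posedness is imported from separate work. It then applies the martingale optimality principle, solves an HJB equation by way of a Bernoulli equation, and appeals to a verification theorem. Later work on delegation with default by Gennaro and Mastrolia \cite{GM} also relies on backward SDEs and HJB equations. Two recent papers remove parts of this machinery in other models. Huang and Touzi \cite{HT} replace the HJB equation by a further backward SDE, which is quadratic under CARA utilities. Ekren and Nadtochiy \cite{EN} dispense with martingale representation in discrete time, while keeping dynamic programming.

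The work closest to ours in method is that of Martin and R\'eveillac \cite{MR}. They solve the \emph{first-best} CARA problem by the reverse H\"older inequality, whose equality case is Borch's rule \cite{Borch}. The idea of eliminating the wage by H\"older's inequality is theirs. We borrow two more ideas. One is to keep only a first-order consequence of incentive compatibility, as in Holmstr\"om \cite{Hol} and Rogerson \cite{Rog}, and in continuous time Sch\"attler and Sung \cite{SS} and Cvitani\'c, Wan and Zhang \cite{CWZ}. The other is to factor a stochastic exponential out of a CARA criterion and maximize what remains pointwise; see for instance \cite{CPT17}.

What we add is an explicit random weight that makes H\"older's inequality sharp under moral hazard. We show that multiplying the agent's disutility by this weight cannot increase its mean, since otherwise he would gain by working slightly less (Lemma \ref{lem:weight}). The principal's problem then comes down to maximizing one concave quadratic polynomial. The only stochastic calculus involved is It\^o's formula for an exponential and the fact that an exponential martingale with bounded integrand has mean one. We use no martingale representation, continuation value or verification theorem. The shutdown enters through a single fact, namely that effort does not change its law. No result of \cite{MV} is assumed.

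Section \ref{sec:model} sets out the model. Section \ref{sec:FB} recalls how H\"older's inequality handles the first-best benchmark. Section \ref{sec:main} proves the theorem, writes it in the parametrization of \cite{MV}, and comments on the contract.

\section{The Model}\label{sec:model}

We work in the model of \cite{MV}, except that the law of the shutdown time is arbitrary and wages need not be integrable.

\subsection{Probability setup}

Fix a maturity $T>0$. On a complete probability space $(\Omega,\mathcal G,\Pb^0)$, with expectation $\E$, let $B$ be a standard Brownian motion for a filtration $\mathbb F$ satisfying the usual conditions. The shutdown time $\tau$ takes values in $(0,\infty]$ and is independent of $\mathbb F$. Let $(\mathcal G_t)$ be the smallest right-continuous enlargement of $\mathbb F$ in which $\tau$ is a stopping time. The lifetime of the project and its output are
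\[
\sigma:=T\wedge\tau,\qquad X_t:=x_0+B_{t\wedge\tau}.
\]
All Brownian integrals below are constructed in $\mathbb F$ under $\Pb^0$, as continuous processes, and then evaluated at $\sigma$.

For bounded $\mathbb F$-predictable processes $a$ and $h$, put
\[
B^a_t:=B_t-\int_0^t a_s\,ds,\qquad
\Ec^a(h):=\exp\Big(\int_0^\sigma h_s\,dB^a_s-\frac12\int_0^\sigma h_s^2\,ds\Big),\qquad
d\Pb^a:=\Ec^0(a)\,d\Pb^0 .
\]
By independence and Novikov's criterion, $\E[\Ec^0(a)\mid\tau]=1$. Thus $\Pb^a$ is a probability equivalent to $\Pb^0$, and \emph{$\sigma$ has the same law under every $\Pb^a$}. Expanding the square gives $\Ec^0(a+h)=\Ec^0(a)\Ec^a(h)$, that is, $d\Pb^{a+h}=\Ec^a(h)\,d\Pb^a$. Hence, for every bounded Borel function $\varphi$ on $[0,T]$,
\begin{equation}\label{eq:law}
\E^a\big[\Ec^a(h)\,\varphi(\sigma)\big]=\E[\varphi(\sigma)].
\end{equation}

\subsection{Principal-Agent problem}

The set $\Bc$ of efforts consists of the $\mathbb F$-predictable processes with values in $[-A,A]$. By choosing $a\in\Bc$ the agent selects the measure $\Pb^a$ and bears the cost
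\[
C(a):=\frac\kappa2\int_0^\sigma a_s^2\,ds,\qquad \kappa>0.
\]
A wage is a real-valued $\mathcal G_\sigma$-measurable random variable $W$. The utilities of the agent and the principal are $U_A(x)=-e^{-\gamma_Ax}$ and $U_P(x)=-e^{-\gamma_Px}$, with $\gamma_A,\gamma_P>0$. They are negative, so expected utilities are always defined in $[-\infty,0)$.

A pair $(W,a)$ is \emph{feasible} if $a$ maximizes $b\mapsto\E^b[U_A(W-C(b))]$ over $\Bc$ and the maximum is at least the reservation utility $U_A(y_{PC})$. The principal solves
\begin{equation}\label{eq:problem}
V_P:=\sup_{(W,a)\text{ feasible}}\E^a\big[U_P(X_T-W)\big].
\end{equation}

Replacing $X$ by $X-x_0$ and $W$ by $W-y_{PC}$ multiplies each utility by a positive constant. \emph{In Section \ref{sec:FB} and in the proofs we therefore take $x_0=y_{PC}=0$.} Given a wage $W$, we denote the two disutilities by
\[
\xi(a):=e^{-\gamma_A(W-C(a))},\qquad \eta:=e^{-\gamma_P(X_T-W)} .
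\]
The problem is then to minimize $\E^a[\eta]$ under the participation and incentive constraints
\begin{equation}\label{eq:constraints}
\E^a[\xi(a)]\le1,\qquad\qquad \E^a[\xi(a)]\le\E^b[\xi(b)]\quad\text{for all }b\in\Bc .
\end{equation}
Throughout, we write
\[
\gamma:=\gamma_A+\gamma_P,\qquad \rho:=\gamma_A\gamma_P/\gamma .
\]

\section{The first-best benchmark}\label{sec:FB}

The starting point, taken from \cite{MR}, is that the wage cancels from a weighted geometric mean of the disutilities:
\begin{equation}\label{eq:cancel}
\eta^{\gamma_A/\gamma}\,\xi(a)^{\gamma_P/\gamma}=e^{-\rho(X_T-C(a))}
=\exp\Big(-\rho B^a_\sigma-\rho\int_0^\sigma\big(a_s-\tfrac\kappa2a_s^2\big)ds\Big).
\end{equation}
Only this identity is needed later, but it is instructive to see what it gives by itself. The right side is at least $\Ec^a(-\rho)e^{-\rho g_0\sigma}$, where $g_0:=(\kappa^{-1}-\rho)/2$. So \eqref{eq:law}, H\"older's inequality and the participation constraint yield
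\[
\E^a[\eta]^{\gamma_A/\gamma}\ge\E[e^{-\rho g_0\sigma}].
\]
If $A\ge\kappa^{-1}$, a principal who can dictate effort attains this bound. She takes $a=\kappa^{-1}$ and pays $C(a)+\frac{\gamma_P}{\gamma}(X_T-C(a))$ plus the constant that makes participation bind, so that $\eta$ and $\xi(a)$ are proportional. For the moral hazard problem we must bring the incentive constraint into this computation.

\section{Optimal contracting under moral hazard}\label{sec:main}

\subsection{Main result}

Define
\[
Z^*:=\frac{\gamma_P+\kappa^{-1}}{\gamma+\kappa^{-1}},\qquad a^*:=\frac{Z^*}{\kappa},
\]
and let $g$ be the output rate at effort $a^*$, net of the cost and of the two risk premia:
\begin{equation}\label{eq:g}
g:=a^*-\frac\kappa2(a^*)^2-\frac{\gamma_A}2(Z^*)^2-\frac{\gamma_P}2(1-Z^*)^2
=\frac12\Big(a^*-\frac{\gamma_A\gamma_P}{\gamma+\kappa^{-1}}\Big).
\end{equation}
Finally, set $\Psi:=\E[e^{-\rho g\sigma}]$.

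\begin{Theorem}\label{thm:main}
In the model of Section \ref{sec:model}, assume $A\ge a^*$ and let
\begin{equation}\label{eq:Wstar}
W^*:=y_{PC}+Z^*(X_T-x_0)+\frac{\gamma_A-\kappa^{-1}}2(Z^*)^2\sigma
+\frac{\gamma_P}{\gamma}\,g\,\sigma+\frac1{\gamma_A}\log\Psi .
\end{equation}
The constant effort $a^*$ is the agent's unique best reply to $W^*$, the pair $(W^*,a^*)$ is the unique solution of \eqref{eq:problem}, and
\[
V_P=U_P(x_0-y_{PC})\,\Psi^{\gamma/\gamma_A}.
\]
Here wages are identified when they agree almost surely, and efforts when they agree $dt\otimes d\Pb^0$-almost everywhere on $[0,\sigma]$.
\end{Theorem}

The following lemma contains all that we use of the incentive constraint.

\begin{Lemma}\label{lem:weight}
Let $(W,a)$ satisfy \eqref{eq:constraints}, let $\mu>0$, and set
\[
D_t:=\exp\Big(\int_0^t\mu a_s\,\big(dB^a_s+\gamma_A\kappa a_s\,ds\big)-\frac12\int_0^t\mu^2a_s^2\,ds\Big).
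\]
Then $\E^a[\xi(a)D_\sigma]\le1$.
\end{Lemma}

\begin{proof}
For $n\ge2$, let $T_n:=T\wedge\inf\{t:D_t\ge n\}$ and $h_t:=\mu a_tD_t\mathbf 1_{t\le T_n}$. The process $h$ is bounded and $\mathbb F$-predictable, and It\^o's formula gives
\[
D_{\sigma\wedge T_n}-1=\int_0^\sigma h_s\,\big(dB^a_s+\gamma_A\kappa a_s\,ds\big).
\]
For $0\le\varepsilon\le1/(\mu n)$, the effort $b:=a-\varepsilon h$ is $a$ multiplied by a factor in $[0,1]$, so $b\in\Bc$. Since $d\Pb^b=\Ec^a(-\varepsilon h)\,d\Pb^a$ and $\xi(b)=\xi(a)e^{\gamma_A(C(b)-C(a))}$,
\[
\E^b[\xi(b)]=\E^a\Big[\xi(a)\exp\Big(\varepsilon\,(1-D_{\sigma\wedge T_n})
+\frac{\varepsilon^2}2(\gamma_A\kappa-1)\int_0^\sigma h_s^2\,ds\Big)\Big].
\]
The coefficients of $\varepsilon$ and $\varepsilon^2$ are bounded and $\xi(a)$ is $\Pb^a$-integrable, so we may differentiate under the expectation. By \eqref{eq:constraints} the expression is smallest at $\varepsilon=0$, so its right derivative there is nonnegative. This means that
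\[
\E^a[\xi(a)D_{\sigma\wedge T_n}]\le\E^a[\xi(a)]\le1 .
\]
As $D$ is continuous, almost surely $T_n=T$ for large $n$. Fatou's lemma concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: a bound for every feasible pair.} Let $(W,a)$ be feasible. Put $m:=1/(\gamma_P+\kappa^{-1})$ and let $D$ be the weight of Lemma \ref{lem:weight} with $\mu=\gamma_Am$. Multiplying \eqref{eq:cancel} by $D_\sigma^{\gamma_P/\gamma}$ gives
\begin{equation}\label{eq:weighted}
\eta^{\gamma_A/\gamma}\big(\xi(a)D_\sigma\big)^{\gamma_P/\gamma}
=\Ec^a\big(\rho(ma-1)\big)\exp\Big(-\rho\int_0^\sigma G(a_s)\,ds\Big),
\end{equation}
where
\[
G(x):=x-\frac\kappa2x^2-\gamma_Am\Big(\kappa-\frac m2\Big)x^2-\frac\rho2(1-mx)^2 .
\]
This quadratic is strictly concave because $0<m<\kappa$. Its maximum is $g$, attained at $a^*$. Indeed, with $u:=ma^*=1/(1+\kappa\gamma)$ we have
\[
1-Z^*=\kappa\gamma_Au,\qquad Z^*-u=\kappa\gamma_Pu,\qquad 1-u=\kappa\gamma u,
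\]
and therefore
\begin{align*}
G'(a^*)&=\big[1-Z^*-\kappa\gamma_Au\big]+m\big[\rho(1-u)-\gamma_A(Z^*-u)\big]=0,\\
G(a^*)&=G(0)+\tfrac12a^*G'(0)=\tfrac12\big(a^*-\rho(1-u)\big)=g .
\end{align*}
Now take expectations in \eqref{eq:weighted}. Using first $G\le g$ and \eqref{eq:law}, then H\"older's inequality, and then Lemma \ref{lem:weight}, we obtain
\begin{equation}\label{eq:chain}
\Psi\le\E^a\Big[\eta^{\gamma_A/\gamma}\big(\xi(a)D_\sigma\big)^{\gamma_P/\gamma}\Big]
\le\E^a[\eta]^{\gamma_A/\gamma}\,\E^a[\xi(a)D_\sigma]^{\gamma_P/\gamma}
\le\E^a[\eta]^{\gamma_A/\gamma}.
\end{equation}
Hence $\E^a[\eta]\ge\Psi^{\gamma/\gamma_A}$.

\medskip
\emph{Step 2: the bound is attained.} Take $W=W^*$. For any $a\in\Bc$, substituting $X_T=B^a_\sigma+\int_0^\sigma a_s\,ds$ in \eqref{eq:Wstar} and completing the square gives
\[
\xi(a)=\Psi^{-1}\,\Ec^a(-\gamma_AZ^*)\,e^{-\rho g\sigma}
\exp\Big(\frac{\gamma_A\kappa}2\int_0^\sigma(a_s-a^*)^2ds\Big).
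\]
By \eqref{eq:law}, $\E^a[\xi(a)]\ge1$, with equality exactly when $a=a^*$ almost everywhere on $[0,\sigma]$. Since $a^*\in\Bc$, it is the unique best reply and $(W^*,a^*)$ is feasible. The same substitution with $a=a^*$, together with the definition of $g$, gives
\[
\eta=\Psi^{\gamma_P/\gamma_A}\,\Ec^{a^*}\big(-\gamma_P(1-Z^*)\big)\,e^{-\rho g\sigma}.
\]
By \eqref{eq:law} again, $\E^{a^*}[\eta]=\Psi^{\gamma/\gamma_A}$. So $(W^*,a^*)$ is optimal and $V_P$ has the stated value.

\medskip
\emph{Step 3: uniqueness.} For an optimal pair $(W,a)$, equality holds throughout \eqref{eq:chain}. The first equality forces $a=a^*$ almost everywhere on $[0,\sigma]$, so $\Pb^a$, $C(a)$ and $D_\sigma$ are those of $a^*$. Equality in H\"older's inequality forces
\[
\frac{\eta}{\xi(a)D_\sigma}=e^{\gamma W}\,\frac{e^{-\gamma_PX_T-\gamma_AC(a^*)}}{D_\sigma}
\]
to be almost surely constant. This applies to $W^*$ as well, so $W-W^*$ is constant. The constant is zero because both wages give the principal the same expected utility.
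\end{proof}

\begin{Remark}
The value of $m$ is dictated by the equality case of H\"older's inequality. At $(W^*,a^*)$, the coefficient of $B_\sigma$ is $\gamma Z^*-\gamma_P$ in $\log(\eta/\xi(a^*))$ and $\gamma_Ama^*$ in $\log D_\sigma$, and $m$ makes the two agree. We perturb the effort in proportion to itself so that the deviation is admissible even where $a=\pm A$.
\end{Remark}

\subsection{Constant intensity}

It remains to check that \eqref{eq:Wstar} is the wage described in \cite[Theorem 4.1]{MV}. There $\tau$ is exponential with parameter $\lambda$, wages must have exponential moments of all orders, and the hypothesis on $A$ reads $A>a^*$. With $M_t:=\mathbf 1_{\tau\le t}-\lambda(t\wedge\tau)$, a triple $(y,Z,K)$ parametrizes the wage
\begin{equation}\label{eq:param}
y+\int_0^\sigma Z_s\,dB_s+\int_{(0,\sigma]}K_s\,dM_s+\int_0^\sigma f(Z_s,K_s)\,ds,
\end{equation}
where
\[
f(z,k):=\frac{\gamma_A}2z^2+\lambda k+\frac\lambda{\gamma_A}\big(e^{-\gamma_Ak}-1\big)
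+\min_{|x|\le A}\Big(\frac\kappa2x^2-xz\Big).
\]

\begin{Corollary}[Martin and Villeneuve]\label{cor:MV}
Let $\tau$ be exponential with parameter $\lambda$, and let $A\ge a^*$. Set
\[
c_1:=\frac{\gamma_P^2\gamma_A-\gamma_P\kappa^{-1}(\gamma_P+\kappa^{-1})}{2(\gamma+\kappa^{-1})}
-\frac{\lambda\gamma}{\gamma_A},\qquad c_2:=\frac{\lambda\gamma}{\gamma_A},
\]
\[
\Phi_0(t):=\Big(\frac{c_1+c_2}{c_1}\,e^{c_1\gamma_A(T-t)/\gamma}-\frac{c_2}{c_1}\Big)^{\gamma/\gamma_A},
\qquad K^*_t:=\frac1\gamma\log\Phi_0(t),
\]
with $\Phi_0$ extended by continuity when $c_1=0$. Then $(y_{PC},Z^*,K^*)$ parametrizes the optimal wage among those with exponential moments of all orders, and the agent's effort is $Z^*/\kappa$.
\end{Corollary}

\begin{proof}
The wage $W^*$ has all exponential moments, since $|W^*|\le\text{const}+\sup_{t\le T}|B_t|$. By Theorem \ref{thm:main}, it suffices to show that \eqref{eq:param} equals $W^*$ for this triple.

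By \eqref{eq:g}, $c_1+c_2=-\gamma_Pg$, so $r:=\lambda+\rho g$ equals $-c_1\gamma_A/\gamma$. Let
\[
\psi(s):=\E\big[e^{-\rho g(s\wedge\tau)}\big]=e^{-rs}+\lambda\int_0^se^{-rv}\,dv .
\]
Evaluating the integral shows that $\Phi_0(t)=\psi(T-t)^{\gamma/\gamma_A}$, so $K^*_t=\gamma_A^{-1}\log\psi(T-t)$. In particular $K^*_T=0$ and $K^*_0=\gamma_A^{-1}\log\Psi$. Since $\psi'=\lambda-r\psi$,
\begin{equation}\label{eq:K}
\frac{dK^*_t}{dt}+\frac\lambda{\gamma_A}\big(e^{-\gamma_AK^*_t}-1\big)=\frac{\gamma_P}\gamma\,g .
\end{equation}
As $K^*_\tau\mathbf 1_{\tau\le T}=K^*_\sigma$, the terms of \eqref{eq:param} that involve $K^*$ add up, by \eqref{eq:K}, to
\[
K^*_\sigma+\int_0^\sigma\frac\lambda{\gamma_A}\big(e^{-\gamma_AK^*_s}-1\big)ds
=\frac1{\gamma_A}\log\Psi+\frac{\gamma_P}\gamma\,g\,\sigma .
\]
These are the last two terms of \eqref{eq:Wstar}. The minimum in $f(Z^*,\cdot)$ is $-(Z^*)^2/(2\kappa)$ because $A\ge a^*$, so the remaining terms of \eqref{eq:param} are the first three of \eqref{eq:Wstar}.
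\end{proof}

\subsection{Model analysis}

Formula \eqref{eq:Wstar} separates the two jobs of the contract. Its first three terms are the Holmstr\"om--Milgrom wage for a project of length $\sigma$. That arrangement produces a risk-adjusted surplus $g$ per unit of time, so the shutdown leaves the parties with the random surplus $g\sigma$ to divide. They divide it by Borch's rule, which gives the agent the fraction $\gamma_P/\gamma$. The last term brings him back to his reservation utility. This accounts for the linearity in $\sigma$, which is obtained in \cite[Section 4.2]{MV} by differentiating the explicit formula for $K^*$.

The constant $\gamma_A^{-1}\log\Psi$ has the sign of $-g$, which is that of $\gamma_A\gamma_P-\gamma_P\kappa^{-1}-\kappa^{-2}$. We thus recover the two regimes found in \cite{MV}. This constant is also the only coefficient of the wage that depends on the law of $\tau$. The same slopes are optimal for the time-dependent intensities of \cite[Section 4.3]{MV}, and for independent shutdown times with no intensity at all, such as a licence that can be withdrawn only on fixed dates. The case $\tau=\infty$ is the classical contract of \cite{HM} for quadratic cost.

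\end{document}
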